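\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TT}{^{\mathrm{T}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xn}{x_{\mathrm{nom}}}
\newcommand{\Ac}{A_{\mathrm{c}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Integral State-Feedback Control with Uncertain Actuators:\\ An Exact Condition for Unlimited Scalar Integral Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

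\begin{document}
\maketitle

\begin{abstract}
The performance preserving integral controller of Seeber and Tranninger needs no upper bound on its integral gain, but its design uses the plant's input matrix. It is determined how much of this knowledge is necessary. The plant is linear and time-varying, its nominal input matrix has uniformly full column rank, and this matrix and the nominal state feedback are Lipschitz in time. The control input is multiplied by an unknown matrix $\Lambda$ from a compact set of invertible matrices. One design is shown to achieve exponential stability, uniformly for all sufficiently large scalar integral gains and all $\Lambda$ near the set, if and only if $-V\TT\Lambda U$ is Hurwitz throughout the set for some fixed matrices $U,V$. These may have a single column. Knowing the sign of one entry of $\Lambda$ therefore suffices, even if the sign of $\det\Lambda$ is unknown. The controller is linear, uses a periodic mixing matrix, and has one integrator per input. If the condition fails, every stabilizing design has transients that grow exponentially with the gain for some $\Lambda$ arbitrarily close to the set. A two-tank system with possibly interchanged pumps is solved in closed form.
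\end{abstract}

\section{Introduction}

Integral action removes the effect of constant disturbances without an accurate plant model. It does require some knowledge of the directions in which the inputs act. For time-invariant controllers this requirement is classical: the determinant of the steady-state gain must have the same sign for all plants to be controlled, see \cite{morari1985} and, for simultaneous stabilization, \cite{gundes2008}. Reversing one actuator, or interchanging two, changes that sign.

\cite{seeber2021} extend a given state feedback for a linear time-varying plant by an integral part that leaves the unperturbed behavior unchanged. Their controller has two parameters, a time-varying feedback matrix $H(t)$ and a constant integral gain. Stability is guaranteed if the product of $H(t)$ with the input matrix has a symmetric part that is positive semidefinite, with a smallest eigenvalue that is positive on average. The integral gain may then be arbitrarily large. This raises the question studied here: \emph{how much must be known about the actuators in order to choose $H(t)$ such that the integral gain needs no upper bound?}

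Results on constant controllers impose a condition on all input directions at once. Examples are the Hurwitz condition for tuning regulators in \cite{davison1976}, the robust D-stability condition in \cite{casasanta2026}, and the exact PI and PID gain regions in \cite{zhao2026}, where the input gain has a positive definite symmetric part. Such conditions can be avoided by nonlinear adaptation, see \cite{nussbaum1983,martensson1991}. Linear periodic controllers are also known to enlarge gain margins and to stabilize families of plants, see \cite{khargonekar1985,francis1988,miller2003}. These designs start from a prescribed bounded range of parameters, however. The same holds for ensemble control on matrix groups, see \cite{li2009,zhang2020}, which rests on approximation over compact parameter sets. The present question concerns one fixed design and an unbounded range of gains.

This paper gives a necessary and sufficient condition for scalar integral gains and for any compact set of invertible actuator matrices $\Lambda$. Stability is required to be uniform in the gain and to survive a small enlargement of the set. The condition is that \emph{some} group of input directions can be stabilized by a constant gain, and one direction is enough. Nothing beyond invertibility and compactness has to be known about the others. In particular, any permutation of the actuators can be tolerated, and so can the reversal of any minority of them. Two further properties of the original design are also characterized: recovery of nominal performance as the gain tends to infinity, and the freedom to use any positive definite gain matrix. For these two, time variation does not enlarge the tolerable uncertainty.

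The main step is a construction of finitely many oblique projections whose product is contracting for all $\Lambda$ at once. Composing small motions to obtain a desired dependence on an unknown parameter is an idea from ensemble control, and alternating a sign to produce a square is familiar from periodic control. Here, these devices are used to reproduce the iteration of \cite{kaczmarz1937} for a matrix that is unknown to the controller.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} formulates the problem. The results are stated in Section~\ref{sec:main} and proven in Section~\ref{sec:analysis}. Sections~\ref{sec:impl} and~\ref{sec:special} treat implementation and special cases. Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

The Euclidean norm and the induced matrix norm are written as $\norm{\cdot}$, and $M^+$ is the pseudoinverse of $M$. The standard unit vectors are $e_i$, and $\one$ is the vector of ones; dimensions follow from the context. For a compact set $\LL$ of matrices, $\LL_\delta$ is the set of matrices at distance at most $\delta$ from $\LL$. Time ranges over $t\ge0$, and derivatives of Lipschitz functions are understood almost everywhere. In proofs, $c$ denotes a positive constant that may change from line to line.

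A linear system is \emph{uniformly exponentially stable} (UES) if its transition matrix satisfies $\norm{\Phi(t,s)}\le M\ee^{-\mu(t-s)}$ for all $t\ge s$, with positive constants $M,\mu$. Three standard facts are used.
\begin{itemize}
\item[(F1)] The state of a UES system tends to zero under every bounded additive input that tends to zero \citep[Theorem 59.1]{hahn1967}.
\item[(F2)] For a compact set of Hurwitz matrices $C$, there are $c_1,c_2>0$ such that $\norm{\ee^{Ct}}\le c_1\ee^{-c_2t}$ holds for all its elements and all $t\ge0$.
\item[(F3)] If a real matrix $C$ has no eigenvalue on the imaginary axis and at least one with positive real part, then $C\TT P+PC\succeq I$ for some symmetric $P$ that has a positive eigenvalue \citep{ostrowski1962}.
\end{itemize}

\section{Problem Statement}
\label{sec:problem}

The plant under consideration is
\begin{equation}
\label{eq:plant}
\dot x=A(t)x+B(t)\Lambda u+w,
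\end{equation}
with measured state $x\in\RR^n$, control input $u\in\RR^l$, and bounded measurable disturbance $w\in\RR^n$. The matrices $A(t)$ and $B(t)$ are known. The actuator matrix $\Lambda$ is only known to lie in, or close to, a nonempty compact set $\LL$ of invertible real $l\times l$ matrices. Its nominal value is $I$, and it is constant unless stated otherwise. Whenever $\LL_\delta$ appears, $\delta$ is taken so small that all its elements are invertible.

\subsection{Nominal Controller and Integral Extension}

A nominal state feedback $u=-K(t)x$ is given. The following is assumed throughout.

\begin{assum}
\label{ass}
The matrices $A,B,K$ are bounded, $A$ is piecewise continuous, and $B,K$ are Lipschitz. The matrix $B(t)\TT B(t)$ is uniformly positive definite. With $\Ac=A-BK$, the system $\dot x=\Ac(t)x$ is UES with rate $\mu_0$.
\end{assum}

The solution of $\dot x=\Ac(t)x$ that starts at the plant's initial state $x(t_0)$ is denoted by $\xn$. With a scalar integral gain $k>0$, the control law of \cite{seeber2021} reads
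\begin{equation}
\label{eq:ctrl}
u=-K(t)x+k\,[v-H(t)x],\qquad
\dot v=\bigl[\dot H(t)+H(t)\Ac(t)\bigr]x.
\end{equation}
The \emph{feedback matrix} $H(t)\in\RR^{l\times n}$ may be any bounded Lipschitz function. For $\Lambda=I$, $w=0$, and
\begin{equation}
\label{eq:init}
v(t_0)=H(t_0)x(t_0),
\end{equation}
every such choice yields $u=-Kx$ for all $t\ge t_0$, as shown in that paper. All designs below thus preserve nominal performance exactly.

\subsection{Unlimited Integral Gain}

Since $k>0$, the pair $(x,u)$ may serve as the closed-loop state. The property of interest is that this pair obeys one exponential bound, however large the gain is.

\begin{defn}
\label{def:unlimited}
A feedback matrix $H$ \emph{admits unlimited gain} on $\LL$ if there are positive constants $\alpha,\delta,M,\mu$ such that all solutions of \eqref{eq:plant}, \eqref{eq:ctrl} with $w=0$ satisfy
\begin{equation}
\label{eq:uniform}
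\norm{x(t)}+\norm{u(t)}\le M\ee^{-\mu(t-t_0)}\bigl(\norm{x(t_0)}+\norm{u(t_0)}\bigr)
\end{equation}
for all $t\ge t_0$, all $k\ge\alpha$, and all $\Lambda\in\LL_\delta$.
\end{defn}

For $\Lambda=I$, the estimates in \cite{seeber2021} give a bound of this form. The enlargement of $\LL$ excludes designs that depend on exact cancellations. The goal is to characterize the sets $\LL$ on which some $H$ admits unlimited gain.

\section{Integral Control with Unlimited Gain}
\label{sec:main}

This section states the existence condition, the design that attains it, and the resulting closed-loop properties.

\subsection{Existence Condition}

\begin{defn}
A pair of matrices $U,V\in\RR^{l\times r}$ with $1\le r\le l$ is an \emph{admissible pair of size $r$} if $-V\TT\Lambda U$ is Hurwitz for every $\Lambda\in\LL$.
\end{defn}

\begin{thm}
\label{th:main}
Under Assumption~\ref{ass}, a feedback matrix that admits unlimited gain on $\LL$ exists if and only if an admissible pair of some size exists.

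If there is no admissible pair, then every feedback matrix $H$ has one of the following two properties.
\begin{itemize}
\item[(i)] The closed loop is not asymptotically stable for any $k$ and $\Lambda$.
\item[(ii)] For every $\delta>0$, there are $\Lambda\in\LL_\delta$, times $t_0<t_1$, and $c>0$ such that, for each sufficiently large $k$, some nonzero solution with $w=0$ satisfies
\begin{equation}
\label{eq:peak}
\norm{x(t_1)}+\norm{u(t_1)}\ge\ee^{ck}\bigl(\norm{x(t_0)}+\norm{u(t_0)}\bigr).
\end{equation}
\end{itemize}
\end{thm}

Necessity is proven in Section~\ref{sec:nec} and sufficiency in Section~\ref{sec:suff}. The case $r=1$ gives the following test.

\begin{cor}
\label{cor:sign}
If there are vectors $a,b$ with $b\TT\Lambda a>0$ for all $\Lambda\in\LL$, then some feedback matrix admits unlimited gain on $\LL$. In particular, it suffices that one entry of $\Lambda$ is nonzero and has the same sign throughout $\LL$.
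\end{cor}

\begin{rem}
The stability condition of \cite{seeber2021} cannot hold for two matrices $\Lambda,\Lambda'$ whose determinants have opposite signs. It requires a time at which $HB\Lambda$ has a positive definite symmetric part, while that of $HB\Lambda'$ is positive semidefinite. At this time, $\det(HB\Lambda)>0$ and $\det(HB\Lambda')\ge0$. Corollary~\ref{cor:sign} has no such restriction.
\end{rem}

\subsection{Proposed Feedback Matrix}

An admissible pair determines, for $\Lambda\in\LL$, the projection
\begin{equation}
\label{eq:proj}
\Pi_{U,V}(\Lambda)=I-U(V\TT\Lambda U)^{-1}V\TT\Lambda
=\lim_{\sigma\to\infty}\exp(-\sigma UV\TT\Lambda).
\end{equation}
It describes the effect of using $HB=UV\TT$ at high gain. One projection removes only $r$ components of the integrator error. The next result shows that a suitable sequence of them reduces all $l$ components.

\begin{prop}
\label{prop:proj}
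If an admissible pair exists, then there are finitely many admissible pairs $(U_1,V_1),\dots,(U_m,V_m)$ such that
\begin{equation}
\label{eq:contract}
\norm{\Pi_{U_m,V_m}(\Lambda)\cdots\Pi_{U_1,V_1}(\Lambda)}\le\tfrac14
\qquad\text{for all }\Lambda\in\LL.
\end{equation}
\end{prop}

The construction is carried out in Section~\ref{sec:proj}. The proposed design applies these pairs as consecutive pulses. Let $\varphi\ge0$ be a smooth function with support in $(0,1)$ and integral one. For a pulse weight $T>0$ and a pulse length $h>0$, set
\begin{subequations}
\label{eq:design}
\begin{equation}
N(t)=\frac{T}{h}\,\varphi\Bigl(\frac th-j+1\Bigr)U_jV_j\TT
\qquad\text{for }(j-1)h\le t<jh,\quad j=1,\dots,m.
\end{equation}
Extend this mixing matrix with period $mh$, and choose
\begin{equation}
H(t)=N(t)B(t)^+.
\end{equation}
\end{subequations}
By Assumption~\ref{ass}, $H$ is bounded and Lipschitz, and $HB=N$.

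\subsection{Disturbance Rejection and Performance}

The design also handles time-varying actuator matrices with a known rate bound. The lower gain limit may be prescribed freely.

\begin{thm}
\label{th:design}
Suppose that Assumption~\ref{ass} holds and that an admissible pair exists. Let $\alpha,\varepsilon>0$ and $\nu\ge0$ be given. Then there are $T,h>0$ and positive constants $\delta,M,\mu,\gamma$ such that the controller \eqref{eq:ctrl}, \eqref{eq:design} has the following properties for every $k\ge\alpha$ and every function $\Lambda(t)\in\LL_\delta$ with Lipschitz constant at most $\nu$.
\begin{itemize}
\item[(a)] For $w=0$, the bound \eqref{eq:uniform} holds.
\item[(b)] If $w(t)-B(t)\Lambda(t)w_0\to0$ for some constant $w_0\in\RR^l$, then $x(t)\to0$.
\item[(c)] With the initialization \eqref{eq:init}, the estimates
\begin{align*}
\norm{x(t)-\xn(t)}&\le\varepsilon\bigl(\norm{x(t_0)}+\norm{w_0}\bigr)
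+\gamma\sup_{s\ge t_0}\norm{w(s)-B(s)\Lambda(s)w_0},\\
\norm{u(t)}&\le\gamma\norm{x(t_0)}+\gamma\sup_{s\ge t_0}\norm{w(s)}
\end{align*}
hold for every bounded $w$, every $w_0\in\RR^l$, and all $t\ge t_0$.
\end{itemize}
\end{thm}

Section~\ref{sec:suff} contains the proof. The disturbances in (b) are those that \cite{seeber2021} call asymptotically constant with respect to the control input, here for the true input matrix $B\Lambda$. Item (c) includes bounded-input bounded-state stability of the controlled plant, with a gain that does not depend on $k$.

\subsection{High-Gain Recovery and Matrix Gains}

The accuracy $\varepsilon$ in Theorem~\ref{th:design} is obtained through the choice of $H$. One may ask for arbitrary accuracy from increasing $k$ alone. Say that $H$ has \emph{high-gain recovery} if, for all $\Lambda\in\LL$, $t_0$, and $w_0$, the response to $w=B\Lambda w_0$ from $x(t_0)=0$, $v(t_0)=0$ satisfies $\sup_{t\ge t_0}\norm{x(t)}\to0$ as $k\to\infty$.

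One may also ask for integral gains $kK_0$ with arbitrary symmetric positive definite $K_0$. After rescaling $v$, such a gain amounts to replacing $H$ by $K_0H$ in \eqref{eq:ctrl}.

\begin{thm}
\label{th:stronger}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] Some $H$ admits unlimited gain on $\LL$ and has high-gain recovery if and only if an admissible pair of size $r=l$ exists.
\item[(b)] There is an $H$ such that $K_0H$ admits unlimited gain on $\LL$ for every symmetric positive definite $K_0$, with $\delta$ independent of $K_0$, if and only if some constant $N$ satisfies $N\Lambda+\Lambda\TT N\TT\succ0$ for all $\Lambda\in\LL$.
\end{itemize}
In both cases, a feedback matrix $H=NB^+$ with constant $N$ suffices.
\end{thm}

This is proven in Section~\ref{sec:stronger}. By (b), the positivity used in \cite{seeber2021} is needed if all gain matrices are to be allowed. For scalar gains, Theorem~\ref{th:main} shows that much less is needed.

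\section{Stability Analysis}
\label{sec:analysis}

The closed loop is first reduced to a subsystem of order $l$. Necessity follows by freezing time in that subsystem, and sufficiency from Proposition~\ref{prop:proj}.

\subsection{Closed Loop System}

For any feedback matrix, write $N=HB$. Let $\Lambda(t)\in\LL_\delta$ have Lipschitz constant at most $\nu$. For a constant vector $w_0$, define
\begin{equation}
\label{eq:z}
z=u+\Lambda^{-1}Kx+w_0,\qquad \tilde w=w-B\Lambda w_0,\qquad E=(\Lambda^{-1}-I)K.
\end{equation}
Then $z=k(v-Hx)+Ex+w_0$, and differentiation gives
\begin{subequations}
\label{eq:closed}
\begin{align}
\dot x&=\Ac x+B\Lambda z+\tilde w,\label{eq:closed:x}\\
\dot z&=-kN\Lambda z-kH\tilde w+d,\qquad d=\dot Ex+E\dot x.
\end{align}
\end{subequations}
For $\Lambda=I$, this is the triangular form of \cite{seeber2021}. In general, the coupling term satisfies
\begin{equation}
\label{eq:d}
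\norm d\le c\bigl(\norm x+\norm z+\norm{\tilde w}\bigr)
\end{equation}
with $c$ independent of $H$ and $k$. For $w_0=0$, the norms $\norm x+\norm z$ and $\norm x+\norm u$ are equivalent, again with constants independent of $H$ and $k$.

If $H=NB^+$, the terms that contain the gain form the subsystem
\begin{equation}
\label{eq:fast}
\dot z=-kN(t)[\Lambda(t)z+g]
\end{equation}
with input $g=B^+\tilde w$. Its transition matrix is denoted by $\Phi_z$.

\begin{lem}
\label{lem:inter}
Let $H=NB^+$. Suppose that $\norm{\Phi_z(t,s)}\le M_1\ee^{-\omega(t-s)}$ for $t\ge s$, and that every zero-state response of \eqref{eq:fast} is bounded by $M_1\sup\norm g$. There are $\omega_0,c>0$, depending only on $M_1,\nu,\LL_\delta$ and $A,B,K$, such that for $\omega\ge\omega_0$
\begin{equation}
\label{eq:inter}
\begin{split}
&\norm{x(t)-\xn(t)}+\norm{z(t)-\Phi_z(t,t_0)z(t_0)}\\
&\qquad\le\frac c\omega\,\ee^{-\mu_0(t-t_0)/2}\bigl(\norm{x(t_0)}+\norm{z(t_0)}\bigr)+c\sup_{s\ge t_0}\norm{\tilde w(s)}.
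\end{split}
\end{equation}
\end{lem}

\begin{proof}
By superposition, it suffices to treat two cases: $\tilde w=0$, where $\lambda=\mu_0/2$ is used, and zero initial state, where $\lambda=0$ is used. For a finite $t_1$, write $|f|=\sup_{t_0\le t\le t_1}\ee^{\lambda(t-t_0)}\norm{f(t)}$. Put $\hat x=x-\xn$, $\hat z=z-\Phi_z(\cdot,t_0)z(t_0)$, and $\rho_0=\norm{x(t_0)}+\norm{z(t_0)}$. For $\omega\ge2\mu_0$, variation of constants in \eqref{eq:closed} and the bound \eqref{eq:d} give
\[
|\hat x|\le\frac c\omega\rho_0+c|\hat z|+c|\tilde w|,\qquad
|\hat z|\le\frac c\omega\bigl(\rho_0+|\hat x|+|\hat z|\bigr)+c|\tilde w|.
\]
The first inequality uses
$\int_{t_0}^t\ee^{-\mu_0(t-s)}\ee^{-\omega(s-t_0)}\,\mathrm ds\le2\omega^{-1}\ee^{-\mu_0(t-t_0)}$.
Insert the first inequality into the second. For large $\omega$, the terms with $|\hat z|$ on the right can be absorbed. Hence $|\hat x|+|\hat z|\le c\rho_0/\omega+c|\tilde w|$, with $c$ independent of $t_1$.
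\end{proof}

\subsection{Necessity of an Admissible Pair}
\label{sec:nec}

\begin{lem}
\label{lem:frozen}
Let $H$ be a feedback matrix with $N(t_0)\ne0$, and let $N(t_0)=UV\TT$ with $U,V$ of full column rank. If $(U,V)$ is not admissible, then property (ii) of Theorem~\ref{th:main} holds.
\end{lem}

\begin{proof}
For some $\Lambda_0\in\LL$, the matrix $V\TT\Lambda_0U$ has an eigenvalue with nonpositive real part. Set $\Lambda=\Lambda_0-\eta(V^+)\TT U^+$, with $\eta>0$ so small that $\Lambda\in\LL_\delta$. Then $V\TT\Lambda U=V\TT\Lambda_0U-\eta I$. This matrix has the same nonzero eigenvalues as $N(t_0)\Lambda$, so $-N(t_0)\Lambda$ has an eigenvalue with positive real part.

For $w=0$ and $w_0=0$, the vector $\chi=(x,z)$ satisfies $\dot\chi=[kC_1(t)+C_0(t)]\chi$. Here $C_1=\diag(0,-N\Lambda)$ is continuous, and $C_0$ is bounded and independent of $k$. Choose $\lambda>0$ smaller than all positive real parts of eigenvalues of $C_1(t_0)$, and let $P$ be given by (F3) for $C_1(t_0)-\lambda I$. By continuity,
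\[
C_1(t)\TT P+PC_1(t)\succeq2\lambda P+\tfrac12I
\]
on some interval $[t_0,t_1]$. For large $k$, the function $W=\chi\TT P\chi$ therefore satisfies
\[
\dot W\ge2k\lambda W+(k/2-c)\norm\chi^2\ge2k\lambda W
\]
on this interval. Fix $\chi(t_0)$ with $W(t_0)>0$. Then $\norm{\chi(t_1)}^2\ge\ee^{2k\lambda(t_1-t_0)}W(t_0)/\norm P$. This yields \eqref{eq:peak} for large $k$, with the exponent $\lambda(t_1-t_0)k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, necessity and alternative]
If $N$ vanishes identically, then $v-Hx$ is constant for $w=0$, because its derivative is $-N(\Lambda u+Kx)$. Thus (i) holds. Otherwise $N(t_0)\neq0$ for some $t_0$, and in the absence of admissible pairs Lemma~\ref{lem:frozen} gives (ii). Each of the two properties contradicts Definition~\ref{def:unlimited}.
\end{proof}

\subsection{Contracting Products of Projections}
\label{sec:proj}

The idea is to tilt the given admissible pair slightly. To first order, a tilt moves the remaining $l-r$ error components in an unknown direction. Two opposite tilts leave two second-order terms, of which one is dissipative and the other has unknown sign. A partial fraction expansion makes the dissipative term dominate.

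\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Let $(U,V)$ be admissible of size $r$. If $r=l$, then $\Pi_{U,V}=0$. Assume therefore that $q=l-r\ge1$. It is shown that products of arbitrarily small norm exist.

\medskip\noindent\emph{Step 1: Reduction to $q$ dimensions.}
Both $U$ and $V$ have full column rank. Complete them to invertible matrices $\bar U=[U\ \ast]$ and $\bar V=[V\ \ast]$. A pair $(U',V')$ is admissible for $\bar V\TT\LL\bar U$ exactly if $(\bar UU',\bar VV')$ is admissible for $\LL$. The corresponding projections are similar via the constant matrix $\bar U$. One may hence assume $U=V=[I\ \ 0]\TT$.

Partition $\Lambda$ accordingly, so that $-\Lambda_{11}$ is Hurwitz, and define
\[
S=\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12},\qquad
J=\begin{bmatrix}-\Lambda_{11}^{-1}\Lambda_{12}\\ I\end{bmatrix},\qquad
P=\begin{bmatrix}0&I\end{bmatrix}.
\]
The matrix $S$ is invertible because $\Lambda$ is. Moreover,
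\begin{equation}
\label{eq:JP}
\Pi_{U,V}=JP,\qquad PJ=I,\qquad \Lambda J=\begin{bmatrix}0\\S\end{bmatrix}.
\end{equation}
From now on, these quantities are regarded as continuous functions of $\Lambda$, and all limits and error terms are uniform on $\LL$.

Let $\cS$ be the set of functions $PWJ$, where $W$ is a finite product of projections \eqref{eq:proj} for admissible pairs. The pairs themselves do not depend on $\Lambda$. By \eqref{eq:JP}, $\cS$ contains $I$ and is closed under multiplication. So is its uniform closure $\overline\cS$. It suffices to find an element of $\overline\cS$ whose norm is less than one throughout $\LL$. Indeed, some $PWJ\in\cS$ then has the same property, and
\[
(\Pi_{U,V}W\Pi_{U,V})^j=J(PWJ)^jP\to0\qquad\text{as }j\to\infty.
\]

\medskip\noindent\emph{Step 2: Elements of $\cS$ with inverses in $\cS$.}
For $X,Y\in\RR^{q\times r}$, let $\Pi[X,Y]$ be the projection for the pair $\bigl([I\ \ X\TT]\TT,[I\ \ Y\TT]\TT\bigr)$. By compactness, this pair is admissible whenever $\norm X$ and $\norm Y$ are small enough. Put
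\[
\Theta=(\Lambda_{11}+Y\TT\Lambda_{21})\Lambda_{11}^{-1}(\Lambda_{11}+\Lambda_{12}X).
\]
Expanding the product shows that $[I\ \ Y\TT]\,\Lambda\,[I\ \ X\TT]\TT=\Theta+Y\TT SX$. From \eqref{eq:proj} and \eqref{eq:JP},
\begin{align*}
\Pi[0,Y]J&=J-\begin{bmatrix}I\\0\end{bmatrix}(\Lambda_{11}+Y\TT\Lambda_{21})^{-1}Y\TT S,\\
P\,\Pi[X,0]&=P-X(\Lambda_{11}+\Lambda_{12}X)^{-1}\begin{bmatrix}\Lambda_{11}&\Lambda_{12}\end{bmatrix}.
\end{align*}
Consequently, $\cS$ contains both
\begin{subequations}
\begin{align}
R(X,Y):=P\,\Pi[X,0]\,\Pi[0,Y]J&=I+X\Theta^{-1}Y\TT S,\label{eq:R}\\
P\,\Pi[X,Y]J&=I-X(\Theta+Y\TT SX)^{-1}Y\TT S.
\end{align}
\end{subequations}
By the matrix inversion lemma, the second function equals $R(X,Y)^{-1}$.

\medskip\noindent\emph{Step 3: Generators.}
Call a continuous function $Z:\LL\to\RR^{q\times q}$ a \emph{generator} if, for both signs and all small $\eta>0$, there are $R^\pm_\eta\in\cS$ with $R^\pm_\eta=I\pm\eta Z+o(\eta)$. Multiplying such families and rescaling $\eta$ shows that the generators form a real vector space. For every generator,
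\begin{equation}
\label{eq:exp}
\ee^Z=\lim_{j\to\infty}(R^+_{1/j})^j\in\overline\cS.
\end{equation}

Fix $i\in\{1,\dots,q\}$ and define the functions
\[
p=S\TT e_i\in\RR^q,\qquad a=\Lambda_{11}^{-1}e_1\in\RR^r,\qquad y=e_i\TT\Lambda_{21}a\in\RR.
\]
Both $\norm p$ and $\norm a$ are bounded away from zero on $\LL$. Choose $\beta_0>\max_\LL|y|$ so large that $Y=\beta^{-1}e_ie_1\TT$ is small enough for Step~2 whenever $\beta\ge\beta_0$. For this $Y$, one has $(\Lambda_{11}+Y\TT\Lambda_{21})a=(1+y/\beta)e_1$. For fixed $X$ and small real $\sigma$, formula \eqref{eq:R} thus becomes
\begin{align*}
R(\sigma X,Y)&=I+\frac{\sigma}{y+\beta}X(\Lambda_{11}+\sigma\Lambda_{12}X)^{-1}e_1p\TT\\
&=I+\frac{\sigma Xa-\sigma^2X\Lambda_{11}^{-1}\Lambda_{12}Xa}{y+\beta}\,p\TT+O(|\sigma|^3).
\end{align*}
It follows that
\[
R(\sigma X,Y)R(-\sigma X,Y)
=I-\sigma^2\left[\frac{(p\TT Xa)\,Xa}{(y+\beta)^2}+\frac{2X\Lambda_{11}^{-1}\Lambda_{12}Xa}{y+\beta}\right]p\TT+O(|\sigma|^3).
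\]
This product and its inverse lie in $\cS$. Taking $\eta=\sigma^2$ shows that the coefficient of $\sigma^2$ is a generator. Sum these generators over the $qr$ matrices $X=e_je_{j'}\TT$. Since $\sum_X(p\TT Xa)Xa=\norm a^2p$, the function
\begin{equation}
\label{eq:Zbeta}
Z_\beta=\left[\frac{\norm a^2\,p}{(y+\beta)^2}+\frac{b}{y+\beta}\right]p\TT,
\qquad b=2\sum_XX\Lambda_{11}^{-1}\Lambda_{12}Xa,
\end{equation}
is a generator for every $\beta\ge\beta_0$. The vector $b$ is bounded on $\LL$ and does not depend on $\beta$.

\medskip\noindent\emph{Step 4: Suppression of $b$.}
For an integer $L\ge1$, choose distinct $\beta_1,\dots,\beta_L\in[\beta_0,\beta_0+1]$ and set
\[
f(y)=\prod_{j=1}^L\frac1{y+\beta_j},\qquad \psi(y)=\sum_{j=1}^L\frac1{y+\beta_j}.
\]
On $\LL$, one has $f>0$ and $\psi\ge L/(2\beta_0+1)$. The partial fraction expansion of $f$ and its derivative are
\[
\sum_{j=1}^L\frac{\rho_j}{y+\beta_j}=f(y),\qquad
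\sum_{j=1}^L\frac{\rho_j}{(y+\beta_j)^2}=-f'(y)=f(y)\psi(y),
\]
with real constants $\rho_j$ that depend only on $\beta_1,\dots,\beta_L$. By \eqref{eq:Zbeta},
\[
Z=\sum_{j=1}^L\rho_jZ_{\beta_j}=\kappa\,\tilde p\,p\TT,\qquad
\kappa=f\psi\norm a^2>0,\qquad
\tilde p=p+\frac b{\psi\norm a^2},
\]
is a generator. As $L\to\infty$, the vector $\tilde p$ tends to $p$. For each large fixed $L$, the continuous function $\kappa\,p\TT\tilde p$ therefore has a positive minimum on $\LL$. By \eqref{eq:exp}, $\overline\cS$ contains
\[
\ee^{-\tau Z}=I-\bigl(1-\ee^{-\tau\kappa\,p\TT\tilde p}\bigr)\frac{\tilde p\,p\TT}{p\TT\tilde p}
\]
for every $\tau>0$. Letting first $\tau\to\infty$ and then $L\to\infty$ shows that it also contains the orthogonal projection $O_i=I-pp\TT/\norm p^2$.

\medskip\noindent\emph{Step 5: A Kaczmarz sweep.}
The product $O_q\cdots O_1$ lies in $\overline\cS$. An orthogonal projection preserves the norm of a vector only if it fixes that vector. Hence $\norm{O_q\cdots O_1\zeta}=\norm\zeta$ implies $e_i\TT S\zeta=0$ for all $i$, and so $\zeta=0$. The product thus has norm less than one for each $\Lambda$. By compactness, its maximal norm on $\LL$ is less than one, as required in Step~1.
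\end{proof}

\subsection{Stability Uniformly in the Gain}
\label{sec:suff}

It remains to pass from projections to pulses of finite gain.

\begin{lem}
\label{lem:pulse}
Let $N$ be given by \eqref{eq:design}, with pairs satisfying \eqref{eq:contract}. There are $\delta,T_0,M_1>0$, depending only on $\LL$ and these pairs, with the following property. If $kT\ge T_0$, $\nu mh\le\delta$, and $\Lambda(t)\in\LL_\delta$ has Lipschitz constant at most $\nu$, then \eqref{eq:fast} satisfies both bounds assumed in Lemma~\ref{lem:inter}, with $\omega=1/(mh)$.
\end{lem}

\begin{proof}
For each period $[imh,(i+1)mh]$, there is $\Lambda_0\in\LL$ with $\norm{\Lambda(t)-\Lambda_0}\le2\delta$ throughout the period. Let $s\le t$ lie in one of its pulse intervals, with pair $(U,V)$. Write $\Pi=\Pi_{U,V}(\Lambda_0)$ and $C=V\TT\Lambda_0U$. On this interval, $kN=\dot\sigma\,UV\TT$ with a nondecreasing function $\sigma$ and $\sigma(s)=0$. If $[s,t]$ is the whole pulse interval, then $\sigma(t)=kT$.

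Since $\Pi U=0$, the vector $\Pi z$ is constant along \eqref{eq:fast}. Thus $z=\Pi z(s)+U\xi$, where $\xi=C^{-1}V\TT\Lambda_0z$ satisfies
\[
\dot\xi=-\dot\sigma\bigl[C\xi+V\TT(\Lambda-\Lambda_0)z+V\TT g\bigr].
\]
Variation of constants and (F2) give
\[
\norm{z(t)-\Pi z(s)}\le c\,\ee^{-c_2\sigma(t)}\norm{z(s)}+c\delta\sup_{[s,t]}\norm z+c\sup_{[s,t]}\norm g,
\]
with constants that depend only on $\LL$ and the pairs. For $c\delta\le1/2$, this first yields $\sup_{[s,t]}\norm z\le c(\norm{z(s)}+\sup_{[s,t]}\norm g)$, and then
\begin{equation}
\label{eq:pulse}
\norm{z(t)-\Pi z(s)}\le c\bigl(\ee^{-c_2\sigma(t)}+\delta\bigr)\norm{z(s)}+c\sup_{[s,t]}\norm g.
\end{equation}

Take $g=0$. By \eqref{eq:pulse}, the transition matrix over any part of a period is bounded by a constant. Over a full period, it differs from the product in \eqref{eq:contract}, evaluated at $\Lambda_0$, by at most $c(\ee^{-c_2T_0}+\delta)$. For large $T_0$ and small $\delta$, its norm is therefore at most $1/\ee$. An arbitrary interval $[s,t]$ contains at least $\omega(t-s)-2$ full periods, so $\norm{\Phi_z(t,s)}\le c\,\ee^{-\omega(t-s)}$.

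For the zero-state response, split $g$ into its restrictions to the pulse intervals. By \eqref{eq:pulse}, the current interval contributes at most $c\sup\norm g$. The $j$-th preceding interval contributes at most $c\,\ee^{-(j-1)/m}\sup\norm g$. Summation over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design} and of sufficiency in Theorem~\ref{th:main}]
Take the pairs from Proposition~\ref{prop:proj} and the constants from Lemma~\ref{lem:pulse}, and set $T=T_0/\alpha$. Choose $h$ so small that $\nu mh\le\delta$ and $\omega=1/(mh)\ge\max(\omega_0,2\mu_0)$. Then \eqref{eq:inter} holds for all $k\ge\alpha$, with $c$ independent of $k$ and $h$.

For $w=0$ and $w_0=0$, this proves (a) with $\mu=\mu_0/2$. In particular, $H$ admits unlimited gain. Item (b) follows from (F1), applied to \eqref{eq:closed} for fixed $k$. Under \eqref{eq:init}, one has $z(t_0)=E(t_0)x(t_0)+w_0$. The first estimate in (c) then follows from \eqref{eq:inter} after decreasing $h$ according to $\varepsilon$. The second follows from \eqref{eq:inter} with $w_0=0$ and $u=z-\Lambda^{-1}Kx$.
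\end{proof}

\subsection{The Two Stronger Requirements}
\label{sec:stronger}

\begin{proof}[Proof of Theorem~\ref{th:stronger}]
\emph{Sufficiency.} Let $N$ be constant, with $-N\Lambda$ Hurwitz on $\LL_\delta$, and let $H=NB^+$. By (F2), the hypotheses of Lemma~\ref{lem:inter} hold for constant $\Lambda\in\LL_\delta$, with $\omega=c_2k$ and $M_1$ independent of $k$. Estimate \eqref{eq:inter} then gives both unlimited gain and high-gain recovery. In (a), take $N=UV\TT$; then $N\Lambda$ is similar to $V\TT\Lambda U$. In (b), choose $\delta$ such that $N\Lambda+\Lambda\TT N\TT\succ0$ on $\LL_\delta$. The Lyapunov matrix $K_0^{-1}$ shows that $-K_0N\Lambda$ is Hurwitz there for every $K_0$.

\medskip\noindent\emph{Necessity in (a).} Let $H$ admit unlimited gain, and suppose that no admissible pair has size $l$. By Lemma~\ref{lem:frozen}, $N(t)$ is singular for all $t$. Choose $t_0$ where its rank is maximal. The rank is constant on some interval $[t_0,t_1]$, so $N^+$ is Lipschitz there. Let $w_0$ be a unit vector with $w_0\TT N(t_0)=0$, and put $\zeta=(I-NN^+)w_0$. Then $\zeta\TT N=0$ and $\zeta(t_0)=w_0$.

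Fix $\Lambda\in\LL$. The response to $w=B\Lambda w_0$ from rest solves \eqref{eq:closed} with $\tilde w=0$, $x(t_0)=0$, and $z(t_0)=w_0$. By \eqref{eq:uniform}, $x$ and $z$ are bounded uniformly in $k\ge\alpha$. So is
\[
\frac{\mathrm d}{\mathrm dt}(\zeta\TT z)=\dot\zeta\TT z+\zeta\TT d.
\]
Hence $w_0\TT z(t)=1+O(t-t_0)$. Equation \eqref{eq:closed:x} gives $x(t)=B(t_0)\Lambda\int_{t_0}^tz(s)\,\mathrm ds+O((t-t_0)^2)$, and thus
\[
w_0\TT\Lambda^{-1}B(t_0)^+x(t)=(t-t_0)+O\bigl((t-t_0)^2\bigr)
\]
uniformly in $k$. This rules out high-gain recovery.

\medskip\noindent\emph{Necessity in (b).} As in Section~\ref{sec:nec}, there is $t_0$ with $N=N(t_0)\ne0$. Let $N=UV\TT$ be a full-rank factorization. Every $K_0H$ admits unlimited gain on $\LL_{\delta/2}$. By Lemma~\ref{lem:frozen}, applied to this set, the pair $(K_0U,V)$ is admissible for it. Therefore
\[
\tr(K_0N\Lambda)=\tr(V\TT\Lambda K_0U)>0\qquad\text{for all }\Lambda\in\LL_{\delta/2}.
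\]
Letting $K_0\to\xi\xi\TT$ yields $\xi\TT N\Lambda\xi\ge0$ for all $\xi$ and all these $\Lambda$.

Suppose that $N\TT\xi=0$ for some $\xi\ne0$. The nonnegative quadratic form then vanishes at $\xi$, so $0=(N\Lambda+\Lambda\TT N\TT)\xi=N\Lambda\xi$ on an open set of matrices $\Lambda$. This forces $N=0$, a contradiction. For every $\xi\ne0$, the linear function $\Lambda\mapsto\xi\TT N\Lambda\xi$ is thus not identically zero. Being nonnegative on $\LL_{\delta/2}$, it is positive on $\LL$.
\end{proof}

\section{Implementation Issues}
\label{sec:impl}

Two practical questions are addressed next: what to do if no admissible pair exists, and how to select the parameters.

\subsection{Adding a Virtual Actuator}

The obstruction in Theorem~\ref{th:main} concerns the structure \eqref{eq:ctrl}. It disappears if one further channel is simulated in the controller.

\begin{cor}
Let Assumption~\ref{ass} hold, and augment the plant by the scalar system $\dot x_0=-x_0+u_0$ with nominal control $u_0=0$. For every compact set $\LL$ of invertible matrices, the conclusions of Theorem~\ref{th:design} hold for the augmented plant. The resulting controller has order $l+2$.
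\end{cor}

\begin{proof}
The augmented data satisfy Assumption~\ref{ass}. The actuator matrices are $\diag(1,\Lambda)$, for which $(e_1,e_1)$ is admissible. The controller consists of $x_0$ and $l+1$ integrators.
\end{proof}

Here $k$ multiplies the virtual channel as well. The corollary thus concerns the tuning gain, and does not cover an unbounded gain error in the physical actuators alone.

\subsection{Tuning of Parameters}

The parameters of \eqref{eq:design} can be selected one after the other. The pairs depend only on $\LL$, and any admissible pairs satisfying \eqref{eq:contract} may be used. The weight $T$ sets the smallest permitted gain $T_0/T$. The length $h$ sets the tolerated rate $\nu$ and the accuracy $\varepsilon$, which is of order $h$ by \eqref{eq:inter}.

If $K=0$ and $\Lambda$ is constant, then $d=0$ and \eqref{eq:closed} is triangular, so every $h>0$ yields stability. In this case, scaling $k$ has the same effect as scaling $\Lambda$. One fixed controller of the form \eqref{eq:ctrl} then stabilizes the unbounded family $\{\kappa\Lambda:\kappa\ge1,\ \Lambda\in\LL\}$.

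The proof of Proposition~\ref{prop:proj} gives no useful bound on $m$, and its sequences may be very long. Short pulses also make $H$ and $\dot H$ large, which matters in the presence of measurement noise or actuator dynamics. Section~\ref{sec:example} shows that four pulses suffice in a simple case.

\section{Special Cases}
\label{sec:special}

\subsection{Interchanged and Reversed Actuators}

For two common types of faults, the condition takes a simple form.

\begin{prop}
\label{prop:special}
Let $\LL$ be a compact set of invertible matrices.
\begin{itemize}
\item[(a)] If all its elements have nonnegative entries, then an admissible pair exists. This includes the set of all permutation matrices.
\item[(b)] If all its elements are diagonal, then an admissible pair exists if and only if the convex hull of $\LL$ does not contain the zero matrix.
\item[(c)] If $\LL$ consists of all matrices $\diag(\pm1,\dots,\pm1)$ with at most $j\le l$ negative entries, then an admissible pair exists if and only if $j<l/2$.
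\end{itemize}
\end{prop}

\begin{proof}
In (a), $\one\TT\Lambda\one>0$. For (b), any admissible pair gives $\tr(V\TT\Lambda U)>0$ on $\LL$, and hence on its convex hull. Conversely, if the convex hull does not contain zero, strict separation gives a vector $a$ with $\one\TT\Lambda a=\sum_ia_i\Lambda_{ii}>0$ on $\LL$. In (c), $\one\TT\Lambda\one\ge l-2j$ proves sufficiency. The average of the matrices with exactly $j$ negative entries is $(1-2j/l)I$. Since $I\in\LL$, the convex hull contains zero for $j\ge l/2$.
\end{proof}

\begin{rem}
The test in (b) does not extend to general sets. Let $\LL=\{I,\ I\pm2D_1,\ I\pm2D_2\}$ with $D_1=\diag(1,-1)$ and $D_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. All traces equal two, so the convex hull does not contain zero. The determinants are $1$ and $-3$, which excludes $r=2$. An admissible pair of unit vectors $a,b$ would satisfy $b\TT a>2|b\TT D_ia|$ for $i=1,2$. This contradicts $(b\TT D_1a)^2+(b\TT D_2a)^2=1$.
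\end{rem}

\begin{rem}
Sizes between $1$ and $l$ cannot be omitted from Theorem~\ref{th:main}. For $l=3$, let $\LL$ consist of all matrices $\diag(I+3\xi\eta\TT,\pm1)$ with orthonormal $\xi,\eta\in\RR^2$. The leading block gives a pair of size two, and the determinants exclude size three. For size one, averaging over the last sign would give unit vectors $a,b\in\RR^2$ with $b\TT a+3(b\TT\xi)(\eta\TT a)>0$ for all such $\xi,\eta$. This is impossible, because the minimum of $(b\TT\xi)(\eta\TT a)$ is at most $-1/2$.
\end{rem}

\subsection{Time-Invariant Case}

A time-varying feedback matrix can be necessary even if $A,B,K$ are constant. For constant $H$, the closed-loop matrix in the coordinates $(x,v)$ factors as
\[
\begin{bmatrix}A&B\\H\Ac&0\end{bmatrix}
\begin{bmatrix}I&0\\-\Lambda(K+kH)&k\Lambda\end{bmatrix}.
\]
Its determinant is $\det\Lambda$ times a factor independent of $\Lambda$. Hurwitz matrices of equal size have determinants of equal sign. Hence no constant $H$ and no gain $k$ stabilize two actuator matrices with determinants of opposite signs. This is the classical obstruction of \cite{morari1985}. It applies to the set of all permutations for $l\ge2$, and to Proposition~\ref{prop:special}(c) for $1\le j<l/2$. In both cases, the periodic choice \eqref{eq:design} works for all $k\ge\alpha$.

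\section{Example}
\label{sec:example}

The linearized two-tank system in \cite{seeber2021} has a UES open loop, so that $K=0$ may be used. Suppose that a second, identical pump feeds the lower tank, which gives $B=c_3I$ with a known pump constant $c_3>0$. The two pump connections may have been interchanged:
\[
\LL=\left\{\begin{bmatrix}1&0\\0&1\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right\}.
\]
Use \eqref{eq:design} with any $T,h>0$ and the four products $N_j=U_jV_j\TT$ given by
\[
N_1=N_3=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
N_2=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
N_4=\begin{bmatrix}0&1\\0&1\end{bmatrix}.
\]
Each $N_j\Lambda$ is idempotent. With $a=\ee^{-kT}$ and $b=1-a$, the transition matrix of \eqref{eq:fast} over the $j$-th pulse is therefore $I-bN_j\Lambda$. For $\Lambda=I$, one period gives
\begin{equation}
\label{eq:mono}
\Phi_z(4h,0)=\begin{bmatrix}a&-2b\\0&a\end{bmatrix}\begin{bmatrix}a^2&-ab\\-ab&1+b^2\end{bmatrix}.
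\end{equation}
Interchanging the pumps leaves $N_1\Lambda$ and $N_3\Lambda$ unchanged and exchanges $N_2\Lambda$ with $N_4\Lambda$. It thus only reverses the order of the two factors in \eqref{eq:mono}. In both cases, the characteristic polynomial is
\[
s^2-(1+a^4-b^4)s+a^4.
\]
Its constant term lies in $(0,1)$. Its values at $s=1$ and $s=-1$ are $b^4$ and $2+2a^4-b^4$, which are positive. Both roots hence lie in the open unit disk. Since \eqref{eq:closed} is triangular, the closed loop is UES for both connections and for \emph{every} $k>0$. Table~\ref{tab} lists the larger root, which tends to zero as the gain increases.

\begin{table}[ht]
\centering
\caption{Spectral radius of \eqref{eq:mono}, valid for either pump connection.}
\label{tab}
\medskip
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$kT$&$0.5$&$1$&$2$&$5$&$10$\\ \hline
spectral radius&$0.972$&$0.837$&$0.441$&$0.027$&$0.0002$\\ \hline
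\end{tabular}
\end{table}

\section{Conclusion and Outlook}
\label{sec:concl}

Under Assumption~\ref{ass}, the compact sets of invertible actuator matrices were characterized for which performance preserving integral control is robustly and uniformly stable for all large scalar gains. The condition is that a constant gain stabilizes some nonempty group of input directions. A periodic mixing matrix then handles the remaining directions, rejects constant input disturbances, and gives disturbance bounds that do not depend on the gain. High-gain recovery requires a constant gain that stabilizes all directions, and arbitrary positive definite gain matrices require a positivity condition.

Several questions remain open. The necessity result concerns transient bounds that are uniform in the gain; stability for each large gain, with growing transients permitted, was not characterized. Independent gains in the individual channels lie between the cases of Theorems~\ref{th:main} and~\ref{th:stronger}(b) and were not treated. For applications, it would be useful to bound the smallest number of pulses that achieves \eqref{eq:contract}.

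\begin{thebibliography}{99}

\bibitem[Casasanta and Simpson-Porco(2026)]{casasanta2026}
Casasanta, J.-P., Simpson-Porco, J.W., 2026. A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608.

\bibitem[Davison(1976)]{davison1976}
Davison, E.J., 1976. Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem. IEEE Trans. Autom. Control 21, 35--47.

\bibitem[Francis and Georgiou(1988)]{francis1988}
Francis, B.A., Georgiou, T.T., 1988. Stability theory for linear time-invariant plants with periodic digital controllers. IEEE Trans. Autom. Control 33, 820--832.

\bibitem[G\"unde\c{s}(2008)]{gundes2008}
G\"unde\c{s}, A.N., 2008. Simultaneous stabilization of MIMO systems with integral action controllers. Automatica 44, 1156--1160.

\bibitem[Hahn(1967)]{hahn1967}
Hahn, W., 1967. Stability of Motion. Springer.

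\bibitem[Kaczmarz(1937)]{kaczmarz1937}
Kaczmarz, S., 1937. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. Bull. Int. Acad. Polon. Sci. Lett. A 35, 355--357.

\bibitem[Khargonekar et~al.(1985)]{khargonekar1985}
Khargonekar, P.P., Poolla, K., Tannenbaum, A., 1985. Robust control of linear time-invariant plants using periodic compensation. IEEE Trans. Autom. Control 30, 1088--1096.

\bibitem[Li and Khaneja(2009)]{li2009}
Li, J.-S., Khaneja, N., 2009. Ensemble control of Bloch equations. IEEE Trans. Autom. Control 54, 528--536.

\bibitem[M{\aa}rtensson(1991)]{martensson1991}
M{\aa}rtensson, B., 1991. The unmixing problem. IMA J. Math. Control Inform. 8, 367--377.

\bibitem[Miller(2003)]{miller2003}
Miller, D.E., 2003. A new approach to model reference adaptive control. IEEE Trans. Autom. Control 48, 743--757.

\bibitem[Morari(1985)]{morari1985}
Morari, M., 1985. Robust stability of systems with integral control. IEEE Trans. Autom. Control 30, 574--577.

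\bibitem[Nussbaum(1983)]{nussbaum1983}
Nussbaum, R.D., 1983. Some remarks on a conjecture in parameter adaptive control. Systems Control Lett. 3, 243--246.

\bibitem[Ostrowski and Schneider(1962)]{ostrowski1962}
Ostrowski, A., Schneider, H., 1962. Some theorems on the inertia of general matrices. J. Math. Anal. Appl. 4, 72--84.

\bibitem[Seeber and Tranninger(2021)]{seeber2021}
Seeber, R., Tranninger, M., 2021. Integral state-feedback control of linear time-varying systems: A performance preserving approach. arXiv:2111.03380.

\bibitem[Zhang and Li(2020)]{zhang2020}
Zhang, W., Li, J.-S., 2020. Ensemble control on Lie groups. arXiv:2008.03243.

\bibitem[Zhao(2026)]{zhao2026}
Zhao, C., 2026. Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130.

\end{thebibliography}

\end{document}
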